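\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\mn}{\mathsf{min}}
\newcommand{\mx}{\mathsf{max}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\MC}{\mathsf{MC}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{A Short Proof for Coalitions on the Fly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the online cooperative games of Zhang, Saha, Sun and Yokoo, in which greedy players arrive one by one and either enter an existing coalition or start their own. The game is monotone, and every nonempty coalition has a value between known positive bounds $\mn$ and $\mx$. For $\mx\geq 3\mn$, their main theorem says that no irrevocable distribution policy has a competitive ratio above $\frac{3\mn}{\mx}$, while a threshold policy guarantees $\min\left\{\frac12,\frac{3\mn}{\mx}\right\}$. We give a short, self-contained proof of this theorem, with the same policy and thresholds. The long case analysis behind the guarantee is replaced by one weight per player: her stand-alone value, plus half the threshold if she does not end up alone. The argument applies to every nonnegative threshold, and a different choice of threshold gives a ratio strictly above $\frac12$ when $3\mn\leq\mx<6\mn$.
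\end{abstract}

\section{Introduction}
When the players of a cooperative game arrive over time and choose their own partners, the rule for sharing value determines which coalitions form. \citet{zhang2025} ask how much social welfare such a rule can secure if each player takes the best immediate offer and payments cannot be taken back. They consider monotone games whose nonempty coalitions have values in $[\mn,\mx]$, with $\mn>0$. Their main result, for $\mx\geq3\mn$, has two parts. No irrevocable policy can guarantee more than a fraction $\frac{3\mn}{\mx}$ of the optimal welfare. On the other hand, the policy AMC-$h$, which offers a newcomer the part of her marginal contribution above a suitable threshold $h$, guarantees a fraction $\min\left\{\frac12,\frac{3\mn}{\mx}\right\}$.

The first part follows from a three-player example, and the difficulty lies in the second. Its original proof divides the greedy and the optimal coalition structures into minimal blocks on common sets of players. It then treats the blocks through several nested levels of cases, which involve the number of singletons, parities, a bound on coalition sizes, and the cutting and regrouping of coalitions.

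In this paper, we show that the way the two structures overlap can be ignored. We give each player a weight that depends only on the greedy outcome and her stand-alone value. The weights sum to at most the greedy welfare, and \emph{every} coalition has weight at least the required fraction of its value. Summing over an optimal structure finishes the proof.

\medskip
\noindent\textbf{Contributions.} For greedy players in monotone and bounded games, we obtain the following.
\begin{itemize}
    \item We prove both parts of the main result of \citet{zhang2025}, their Theorems~2 and~6, directly from the definitions and for arbitrary tie-breaking (Theorems~\ref{thm:ub} and~\ref{thm:lb}). The simplification concerns the second part.
    \item The same proof covers every $h\geq0$. Substitution recovers the guarantees in their Theorems~4 and~5, and extends the latter from $2\mn\leq\mx<3\mn$ to $2\mn\leq\mx\leq6\mn$ (Corollary~\ref{cor:tuned} and Table~\ref{tab:results}).
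\end{itemize}

\noindent\textbf{Outline.} Section~\ref{sec:related} discusses earlier work and the origin of the ideas we use. Section~\ref{sec:model} recalls the model, Section~\ref{sec:irr} contains all proofs, and Section~\ref{sec:future} ends with a remaining question.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\toprule
Range & Threshold $h$ & Ratio of AMC-$h$ & In \citet{zhang2025} \\ \midrule
$\mx\geq4\mn$ & $2\mn$ & $=\min\left\{\frac12,\frac{3\mn}{\mx}\right\}$ & Thm 6 \\
$3\mn\leq\mx<4\mn$ & $\mn$ & $\geq\min\left\{\frac23,\frac{5\mn}{2\mx}\right\}$ & Thm 6, with bound $\frac12$ \\
$\mx\geq2\mn$ & $0$ & $\geq\frac{2\mn}{\mx}$ & Thm 4 \\
$2\mn\leq\mx\leq6\mn$ & $s-3\mn$ & $=\frac{\mn+s}{2\mx}$ & Thm 5, for $\mx<3\mn$ \\ \bottomrule
\end{tabular}
\caption{Competitive ratios obtained from Theorem~\ref{thm:lb}, where $s=\sqrt{\mn(\mn+4\mx)}$. The two equalities also use Example~\ref{ex:tight}.}\label{tab:results}
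\end{table}

\section{Related Work}\label{sec:related}
\subsection{Online Cooperative Games and Coalition Formation}
\citet{ge2024} and \citet{aziz2025} study how to share value among arriving players so that they want to take part and to come early. \citet{flammini2021} and \citet{bullinger2023} study welfare when an online algorithm assigns the players to coalitions.

The closest work is \citet{zhang2025}, which contains the only earlier proof of the theorem that we know of. The model, the policy and the thresholds are theirs, and our upper-bound instance is a minor variant of theirs. Their analysis also uses the two greedy inequalities (J) and (F) below, including the sum of (J) along a coalition. For $2\mn\leq\mx<3\mn$, it arrives at the first two terms of our bound~\eqref{eq:rho}. What we add is the choice of weights that turns these local facts into the welfare guarantee.

\subsection{Dual Fitting and Cost of Stability}
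Bounding an optimum by weights that approximately cover every feasible set is the standard method of dual fitting. Our weights are modeled on the folklore analysis of greedy matching, in which the gain from an edge is split evenly between its endpoints. \citet{devanur2013} and \citet{eden2021} use refined splittings to give simple analyses of online bipartite matching. In cooperative games, payoff vectors that cover the value of every coalition underlie the cost of stability~\citep{bachrach2018}. We borrow this point of view, but need no result from these works.

\section{Model}\label{sec:model}
We use the model of \citet{zhang2025}. A game consists of a finite nonempty set $N$ of players and a characteristic function $v:2^N\to\mathbb{R}_{\geq0}$ with $v(\emptyset)=0$. We write $v(i)$ for $v(\{i\})$. Two numbers $0<\mn\leq\mx$ are fixed and known to the designer.

\begin{assumption}[Monotone and bounded games]\label{asum:v}
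    Whenever $\emptyset\neq S\subseteq T\subseteq N$, we have $\mn\leq v(S)\leq v(T)\leq\mx$.
\end{assumption}

A \emph{coalition structure} $C$ is a partition of $N$, and its social welfare is $\SW(C)=\sum_{S\in C}v(S)$. We let $C^*$ denote a structure of maximum welfare. The players arrive one at a time, in an order $\pi$.

\subsection{Distribution Policies}
\begin{definition}[Distribution policy]
    A \emph{distribution policy} $\varphi$ assigns, given $v$, a coalition $S$ and the arrival order of its members, a share $\varphi_i(S)$ to each $i\in S$, with $\sum_{i\in S}\varphi_i(S)=v(S)$. It is \emph{irrevocable} if no member's share decreases when a newcomer enters her coalition. It is \emph{non-anticipative} if the shares do not depend on values of coalitions containing players who have yet to arrive.
\end{definition}

In particular, every policy pays $v(i)$ to a player $i$ who is alone.

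\subsection{Greedy Players and Competitive Ratio}
\begin{assumption}[Greedy players]\label{asum:greedy}
    On arrival, player $i$ picks a set $S$ maximizing $\varphi_i(S\cup\{i\})$ among the existing coalitions and the empty set. She \emph{joins} $S$ if it is nonempty, and \emph{founds} the coalition $\{i\}$ otherwise. Ties are broken arbitrarily, and the choice is final.
\end{assumption}

Let $C_g$ be the coalition structure after the last arrival.

\begin{definition}[Competitive ratio]
    The \emph{competitive ratio} of a policy is $\alpha=\inf \SW(C_g)/\SW(C^*)$. The infimum is over all games satisfying Assumption~\ref{asum:v} with the given $\mn$ and $\mx$, and over all arrival orders.
\end{definition}

Both assumptions apply to every statement below. The class called $V_{\geq3}$ by \citet{zhang2025} corresponds to $\mx\geq3\mn$.

\section{Irrevocable Policies}\label{sec:irr}
We begin with the upper bound for all irrevocable policies, and then analyze the threshold policy.

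\subsection{Upper Bound}
\begin{theorem}\label{thm:ub}
    If $\mx\geq3\mn$, then every irrevocable policy has $\alpha\leq\frac{3\mn}{\mx}$.
\end{theorem}
\begin{proof}
    Take three players, let $v(N)=\mx$, and give every other nonempty coalition the value $\mn$. A player who is alone holds $\mn$, and by irrevocability keeps at least $\mn$ if a newcomer joins her. The newcomer would thus receive at most $0$, whereas founding a coalition pays $\mn>0$. Hence all three players stay alone, so $\SW(C_g)=3\mn$, while $\SW(C^*)\geq\mx$.
\end{proof}

\subsection{AMC beyond Threshold}
For $i\notin S$, let $\MC_i(S)=v(S\cup\{i\})-v(S)$ be the marginal contribution of $i$ to $S$.

\begin{definition}[AMC-$h$; \citealp{zhang2025}]
    Fix $h\geq0$. A player $i$ who founds a coalition receives $v(i)$. If she joins an existing coalition $S$, she receives $\max\{\MC_i(S)-h,\,0\}$, and the rest of $\MC_i(S)$ is added to the share of the most recent member of $S$.
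\end{definition}

This policy is non-anticipative, and it is irrevocable because marginal contributions are nonnegative. A greedy player compares the offers $\max\{\MC_i(S)-h,0\}$ with $v(i)>0$. However ties are broken, it follows that:
\begin{itemize}
    \item[(J)] if $i$ joins $S$, then $\MC_i(S)\geq v(i)+h$;
    \item[(F)] if $i$ founds a coalition, then $\MC_i(S)\leq v(i)+h$ for every coalition $S$ existing at her arrival.
\end{itemize}

\begin{theorem}\label{thm:lb}
    For every $h\geq0$, the competitive ratio of AMC-$h$ satisfies
    \begin{equation}\label{eq:rho}
        \alpha\;\geq\;\rho:=\min\left\{\frac{2\mn}{2\mn+h},\ \frac{2\mn+h/2}{\mx},\ \frac{3\mn}{\mx}\right\}.
    \end{equation}
    In particular, $\alpha\geq\min\left\{\frac12,\frac{3\mn}{\mx}\right\}$ holds with $h=\mn$ when $3\mn\leq\mx<4\mn$, and with $h=2\mn$ when $\mx\geq4\mn$.
\end{theorem}
\begin{proof}
    Fix a game and an arrival order. Call player $i$ \emph{lone} if $\{i\}\in C_g$, and define
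    \[
        w_i=\begin{cases} v(i) & \text{if $i$ is lone},\\ v(i)+h/2 & \text{otherwise},\end{cases}
        \qquad\qquad w(T)=\sum_{i\in T}w_i .
    \]

    \noindent\emph{Every $S\in C_g$ has $v(S)\geq w(S)$.} This is an equality if $|S|=1$. If $|S|\geq2$, adding (J) over the members who came after the founder gives
    \[
        v(S)\;\geq\;\sum_{i\in S}v(i)+(|S|-1)h\;\geq\;\sum_{i\in S}v(i)+|S|\,\frac h2\;=\;w(S).
    \]

    \noindent\emph{Every nonempty $T\subseteq N$ has $w(T)\geq\rho\,v(T)$.}
    \begin{itemize}
        \item If $|T|=1$, then $w(T)\geq v(T)$, and $\rho\leq1$.
        \item If $T$ consists of two lone players, then the later one founded a coalition while the earlier one was alone. By (F) and $w(T)\geq2\mn$, we get $v(T)\leq w(T)+h\leq\frac{2\mn+h}{2\mn}\,w(T)\leq w(T)/\rho$.
        \item Otherwise, $T$ is a pair with a member who is not lone, or $|T|\geq3$. Hence $w(T)\geq\min\{2\mn+h/2,\ 3\mn\}\geq\rho\cdot\mx\geq\rho\,v(T)$.
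    \end{itemize}

    \noindent Summing the first claim over $S\in C_g$ and the second over $T\in C^*$ proves~\eqref{eq:rho}:
    \[
        \SW(C_g)\;\geq\;w(N)\;\geq\;\rho\cdot\SW(C^*).
    \]
    Finally, $h=2\mn$ gives $\rho=\min\left\{\frac12,\frac{3\mn}{\mx}\right\}$, and $h=\mn$ gives $\rho=\min\left\{\frac23,\frac{5\mn}{2\mx}\right\}$, which exceeds $\frac58$ when $\mx<4\mn$.
\end{proof}

Theorems~\ref{thm:ub} and~\ref{thm:lb} together give the main result of \citet{zhang2025}. The next example shows that the guarantee is exact whenever $\mx\geq4\mn$.

\begin{example}\label{ex:tight}
    Let $0\leq h\leq\mx-2\mn$ and $0<\epsilon\leq\mn$. Take six players, and give the value $\mn$ to singletons, $2\mn+h-\epsilon$ to pairs, and $\mx$ to all larger coalitions. This game satisfies Assumption~\ref{asum:v}. By (J), nobody joins a singleton, so all players stay alone and $\SW(C_g)=6\mn$. Three pairs would create $3(2\mn+h-\epsilon)$, and two triples would create $2\mx$. Letting $\epsilon\to0$, we see that AMC-$h$ has
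    \[
        \alpha\leq\min\left\{\frac{2\mn}{2\mn+h},\ \frac{3\mn}{\mx}\right\}.
    \]
    For $\mx\geq4\mn$ and $h=2\mn$, the ratio is therefore exactly $\min\left\{\frac12,\frac{3\mn}{\mx}\right\}$.
\end{example}

For $3\mn\leq\mx<4\mn$ and $h=\mn$, the value $\frac12$ in the original theorem is a lower bound only, since we have just seen that $\alpha>\frac58$ there.

\subsection{Other Thresholds}
With $h=0$ and $\mx\geq2\mn$, Theorem~\ref{thm:lb} gives $\alpha\geq\frac{2\mn}{\mx}$, the guarantee in Theorem~4 of \citet{zhang2025}. Balancing the first two terms of~\eqref{eq:rho} gives their Theorem~5 on a wider range.

\begin{corollary}\label{cor:tuned}
    Let $2\mn\leq\mx\leq6\mn$ and $s=\sqrt{\mn(\mn+4\mx)}$. With $h=s-3\mn$, the competitive ratio of AMC-$h$ is exactly $\frac{\mn+s}{2\mx}$. This exceeds $\frac12$ if $\mx<6\mn$.
\end{corollary}
\begin{proof}
    We have $3\mn\leq s\leq5\mn$, so $0\leq h\leq2\mn$, and the third term of~\eqref{eq:rho} is at least the second. The first two terms are $\frac{2\mn}{s-\mn}$ and $\frac{s+\mn}{2\mx}$, and they are equal because $s^2-\mn^2=4\mn\cdot\mx$. Thus $\alpha\geq\frac{\mn+s}{2\mx}=\frac{2\mn}{2\mn+h}$. Next, $(\mx+\mn)^2-s^2=\mx(\mx-2\mn)\geq0$ gives $h\leq\mx-2\mn$, so Example~\ref{ex:tight} supplies the reverse inequality. If $\mx<6\mn$, then $h<2\mn$, and hence $\frac{2\mn}{2\mn+h}>\frac12$.
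\end{proof}

\section{Conclusions and Future Directions}\label{sec:future}
For greedy players in monotone and bounded games, the guarantee of AMC-$h$ follows from crediting half the threshold to each player who ends up with a partner. The three terms of the bound correspond to three kinds of coalition that an optimal structure may use: a pair of lone players, any other pair, and a coalition of at least three players.

For $\mx\geq6\mn$, the two bounds of \citet{zhang2025} coincide, so AMC-$h$ with $h=2\mn$ is optimal among irrevocable policies. For $3\mn\leq\mx<6\mn$, Corollary~\ref{cor:tuned} narrows the gap to Theorem~\ref{thm:ub} but does not close it. We leave open the best ratio of an irrevocable and non-anticipative policy in that range.

\end{document}
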